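\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\MP}{\mathcal P}
\newcommand{\MH}{\mathcal H}
\newcommand{\MB}{\mathcal B}
\newcommand{\ME}{\mathcal E}
\newcommand{\Per}{\operatorname{Per}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Fokker--Planck equations and isoperimetry of half--spaces]
{Fokker--Planck equations and weighted isoperimetry of half--spaces for densities $V(|x|^2)^{-n}$ with $V$ convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{
\textbf{Abstract.}
We consider the isoperimetric problem for a radial probability density $f$ on $\R^n$, $n\ge2$, with the perimeter weighted by the diffusion coefficient of the Fokker--Planck equation with linear drift that has $f$ as its equilibrium. We prove that if $f(x)=V(|x|^2)^{-n}$ with $V$ convex, then half-spaces have the least perimeter among all sets of given probability. The Gaussian and the spherical isoperimetric inequalities are the cases of exponential and affine $V$. For the Cauchy-type densities $C(1+|x|^2)^{-\beta}$ the weight is a multiple of $1+|x|^2$, and half-spaces are optimal if and only if $\beta\ge n$. For $\beta\ge n$ we also find the best constant in the $L^1$ Wirtinger inequality about the median with weight $(1+|x|^2)^{\alpha/2}$, $1\le\alpha\le2$. When $\alpha=1$ this constant does not depend on $n$.}
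\end{center}
\medskip

\section{Introduction}\label{intro}

The subject of this paper is the weighted isoperimetric problem for radial probability densities in dimension $n\ge2$. Our aim is to show that the extremal property of half-spaces, classical for the Gaussian density, is shared by an infinite-dimensional class of densities, including many with polynomial tails, provided that the weight is read off from a Fokker--Planck equation.

Consider a random vector $X=(X_1,\dots,X_n)$ with density $f$ and law $\mu$. Given a weight $w\ge0$, the weighted perimeter of a smooth set $A$ is
\begin{equation}\label{per0}
\MP(A)=\int_{\partial A}w\,f\,d\MH^{n-1}.
\end{equation}
The isoperimetric problem asks for the least value of $\MP(A)$ when $\mu(A)$ is prescribed. Through the coarea formula, its solution determines the best constant $C$ in the Wirtinger (or Cheeger) inequality
\begin{equation}\label{wir0}
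E\left|\phi(X)-M\right|\le C\,E\left\{w(X)|\nabla\phi(X)|\right\},
\end{equation}
where $M$ is a median of $\phi(X)$. Exact solutions are rare. The two basic ones are the theorem of L\'evy and Schmidt, by which caps are optimal on the sphere, and the theorem of Sudakov--Tsirel'son \cite{ST} and Borell \cite{Bo75}, by which half-spaces are optimal for the Gaussian density and $w=1$.

Furioli, Pulvirenti, Terraneo and Toscani \cite{FPTT} derive weighted Chernoff, logarithmic Sobolev and Wirtinger inequalities on the line by regarding a density as the equilibrium of a family of Fokker--Planck equations, and then selecting the most convenient member of the family. One of their two main examples is the one-dimensional case of the Cauchy-type density
\begin{equation}\label{cau}
f_\beta(x)=\frac{\Gamma(\beta)}{\pi^{n/2}\,\Gamma(\beta-\frac n2)}\,\frac1{(1+|x|^2)^{\beta}},\qquad x\in\R^n,\quad\beta>\frac n2,
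\end{equation}
for which they use the powers of $1+x^2$ as diffusion coefficients.

In several dimensions, Bobkov and Ledoux \cite{BL} proved weighted Poincar\'e and logarithmic Sobolev inequalities for \eqref{cau}, and an inequality of type \eqref{wir0} with a weight of linear growth. Further isoperimetric bounds are given in \cite{CGGR,BV}. The best Poincar\'e constant is now known in every dimension \cite{Hu}. To our knowledge, the extremal sets for these weighted perimeters and the best constant in \eqref{wir0} had not been identified. Half-spaces have recently appeared as extremals of Ehrhard-type inequalities for Cauchy-type and other radial measures \cite{HTW,BMZ}. Those results concern Minkowski combinations of convex sets, whereas we deal with the weighted perimeter of arbitrary sets.

The point of view of \cite{FPTT} tells us which weight to choose. A radial density $f$ is an equilibrium of the equation with linear drift
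\begin{equation}\label{FP}
\frac{\partial u}{\partial t}=\Delta(w\,u)+\nabla\cdot(x\,u)
\end{equation}
as soon as $\nabla(wf)+xf=0$. This holds for
\begin{equation}\label{stein}
w=\frac gf,\qquad g(x)=\int_{|x|}^\infty r\,f(r)\,dr .
\end{equation}
In probability $w$ is called a Stein kernel. It equals $1$ for the standard Gaussian density, and $(1+|x|^2)/(2\beta-2)$ for \eqref{cau}. A hyperplane $\{x_1=t\}$ is a critical point of \eqref{per0} at fixed probability exactly when $\partial_1(wf)/f$ is constant on it. Hence, among radial weights for which $wf$ vanishes at the outer edge of the support, the multiples of \eqref{stein} are the only ones that make all half-spaces critical. Moreover, a formal computation gives $\int_{\{x_1=t\}}(w|\nabla\phi|^2-\phi^2)f$ for the second variation. Thus the stability of a half-space is a weighted Chernoff inequality on its boundary, and for $n=2$ it is the inequality with linear drift from which \cite[Section 2]{FPTT} starts. It is natural to ask whether the Chernoff inequality is the infinitesimal form of a global isoperimetric theorem.

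Our main result gives a positive answer whenever $g^{-1/(n-1)}$ is a convex function of $|x|^2$. Under this assumption, for every Borel set $A$,
\begin{equation}\label{main0}
\mu(A)=\mu\{x_1>t\}\quad\Longrightarrow\quad\MP(A)\ge\MP(\{x_1>t\})=E\left\{X_1\mathbf 1_{\{X_1>t\}}\right\}.
\end{equation}
The assumption is met by all densities
\begin{equation}\label{class}
f(x)=V(|x|^2)^{-n},\qquad V\ \text{convex}.
\end{equation}
An exponential $V$ gives the Gaussian isoperimetric inequality. An increasing affine $V$ gives the isoperimetric inequality on $S^n$, in stereographic coordinates. The class also contains the Barenblatt profiles, the uniform density on a ball, and the densities \eqref{cau} with $\beta\ge n$. The exponent $n$ in \eqref{class} cannot be lowered: for \eqref{cau} with $\beta<n$, no half-space is optimal.

For \eqref{cau} with $\beta\ge n$ we then treat the smaller weights $(1+|x|^2)^{\alpha/2}$, $0<\alpha<2$, which correspond to the equations with nonlinear drift used in \cite{FPTT}. Only the half-spaces of probability $1/2$ remain critical, and we prove that they are still minimizers. For $1\le\alpha\le2$ this leads to the best constant in \eqref{wir0}. In particular, for $\beta\ge n\ge2$ we obtain the sharp inequality
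\begin{equation}\label{sharp0}
E\left|\phi(X)-M\right|\le\frac{\sqrt\pi\;\Gamma(\beta-\frac12)}{2\,\Gamma(\beta)}\;E\left\{\sqrt{1+|X|^2}\;|\nabla\phi(X)|\right\}.
\end{equation}

The proofs begin in a known way: one symmetrizes a minimizer and studies the curve that generates its boundary. This scheme is used in \cite{MP}, in Chambers' proof of the log-convex density conjecture \cite{Ch}, and in the solution of the isoperimetric problem for the density $|x|^p$ by Boyer, Brown, Chambers, Loving and Tammen \cite{BBCLT}, which is the earlier result closest to ours (see Remark \ref{rem:known}). The new ingredient is a pair of quantities that satisfy a cooperative linear system along the curve. The sign condition that makes the system cooperative is precisely our convexity assumption.

Section \ref{sec:iso} is devoted to \eqref{main0}, to its cases of equality and to examples. Section \ref{sec:wir} contains the Wirtinger inequalities. In Section \ref{sec:con} we list what is left open.

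\section{Isoperimetric inequalities for radial densities}\label{sec:iso}

Throughout the paper $n\ge2$, and we write
\[
m=n-1,\qquad s=\frac{|x|^2}2,\qquad B_r=\{|x|<r\},\qquad\Pi_t=\{x_1>t\}.
\]
Sets that differ by a Lebesgue null set are identified. A radial function is called smooth if it is a $C^\infty$ function of $s$, up to $s=0$.

Let $f$ be a radial probability density, and let $\Omega=B_R$, $0<R\le\infty$, be the smallest centered ball of probability one. The function $g$ in \eqref{stein} is positive in $\Omega$ and tends to zero as $|x|\to R$. It is finite for $x\ne0$, since
\begin{equation}\label{gbound}
r^{n-2}g(r)\le\int_0^\infty t^{n-1}f(t)\,dt<\infty .
\end{equation}
If $A$ has locally finite perimeter in $\Omega$, with reduced boundary $\partial^*A$, we set
\begin{equation}\label{per}
\MP(A)=\int_{\Omega\cap\partial^*A}g\,d\MH^{m},
\end{equation}
and we set $\MP(A)=\infty$ otherwise. This is \eqref{per0} with the weight \eqref{stein}, in a form that makes sense also where $f$ vanishes. Finally, we define a function $v$ on $(0,R^2/2)$ by
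\begin{equation}\label{v}
g(x)=v(s)^{-m}.
\end{equation}

\begin{thm}[Isoperimetry with weight]\label{main}
Let $X$ have a radial density $f$ on $\R^n$, $n\ge2$, and let $g$, $\MP$ and $v$ be given by \eqref{stein}, \eqref{per} and \eqref{v}. Let $|t|<R$.
\begin{enumerate}[(i)]
\item If $v$ is convex, then $E|X|<\infty$, and every Borel set $A$ with $\mu(A)=\mu(\Pi_t)$ satisfies
\begin{equation}\label{iso}
\MP(A)\ge\MP(\Pi_t)=E\left\{X_1\mathbf 1_{\{X_1>t\}}\right\}.
\end{equation}
\item If $f$ is smooth and positive in $\Omega$ and $v$ is strictly convex, then equality holds in \eqref{iso} only when $A$ coincides in $\Omega$ with a half-space.
\item If $f$ is smooth and positive on $\R^n$ and $v$ is strictly concave, then the centered ball $B_r$ with $\mu(B_r)=\mu(\Pi_t)$ satisfies $\MP(B_r)<\MP(\Pi_t)$.
\end{enumerate}
\end{thm}

\begin{rem}
By \eqref{stein} we have $f=-dg/ds=m\,v'v^{-n}$, so that $w=v/(mv')$. If $f$ is smooth and positive, it follows that $m\,dw/ds=1-vv''/(v')^2$. In terms of the diffusion coefficient of \eqref{FP}, the assumption in (i) therefore reads
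\[
\frac{dw}{dr}\le\frac r{n-1},\qquad r=|x|<R .
\]
\end{rem}

We prepare the proof with three lemmas. They will be needed again in Section \ref{sec:wir}, so in the next two subsections we do not assume \eqref{stein}. There $f$ and $g=v^{-m}$ are any two smooth positive radial functions on $\Omega$, the measure $\mu=f\,dx$ is finite, $\MP$ is given by \eqref{per}, and
\begin{equation}\label{F}
F(s)=\frac1m\,f\,v^{n}.
\end{equation}
Under \eqref{stein} one has $F=v'$. By a minimizer we mean a set $A\subset\Omega$ with $0<\mu(A)<\mu(\Omega)$ that has the least value of $\MP$ among the sets of the same measure.

\subsection{The generating curve of a minimizer}

The spherical symmetral $A^*$ of a set $A$ meets each sphere $\partial B_r$ in a cap centered at $re_1$, of the same area as $A\cap\partial B_r$. We call $A$ symmetric if $A=A^*$. We denote the Euclidean perimeter by $\Per$, and we use two known results.

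\smallskip
\noindent\emph{Symmetrization} \cite[Theorems 1.1 and 1.2]{CPS}. If $G$ is a bounded set of finite perimeter, then so is $G^*$, and
\begin{equation}\label{sym}
\Per(G^*;\{|x|\in I\})\le\Per(G;\{|x|\in I\})
\end{equation}
for every Borel set $I\subset(0,\infty)$. If $G^*=\Pi_t\cap B_r$ with $|t|<r$, and $\Per(G)=\Per(G^*)$, then $G$ is the image of $G^*$ under an orthogonal map. (The rigidity condition of \cite{CPS} holds here, because the caps are nontrivial on a single interval of radii, where their opening $\arccos(t/|x|)$ is smooth.)

\smallskip
\noindent\emph{Regularity} \cite{Ta}, see also \cite[Part III]{Ma}. Suppose that, locally uniformly in $\Omega$,
\begin{equation}\label{almost}
\Per(A;B)\le\Per(G;B)+C\varepsilon^n
\end{equation}
for all balls $B$ of small radius $\varepsilon$ and all sets $G$ with $G\triangle A\Subset B$. Then $A$ has a representative whose boundary in $\Omega$ is a hypersurface with H\"older continuous normal, outside a closed set of Hausdorff dimension at most $n-8$, which is empty if $n\le7$. At every boundary point the blow-ups of $A$ are nontrivial perimeter minimizing cones, and the point is regular if one of them is a half-space.

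\smallskip
A hypersurface of revolution about the $x_1$-axis is described by its profile in the half-plane $\{(x_1,\rho):\rho>0\}$, where $\rho$ is the distance from the axis. We call the connected components of the profile its \emph{arcs}.

\begin{lem}\label{shape}
Minimizers of every measure in $(0,\mu(\Omega))$ exist. If $A$ is a minimizer, so is $A^*$, and if $A^*=\Pi_t\cap\Omega$, then $A$ coincides in $\Omega$ with a half-space.

The boundary $\Sigma$ in $\Omega$ of a symmetric minimizer is a smooth hypersurface. Let $\nu$ be its outer normal, $H$ the sum of its principal curvatures, and $\zeta=x\cdot\nu$. There is a constant $\lambda$ such that
\begin{equation}\label{EL}
v\,H=m\,(v'\zeta+\lambda F)\qquad\text{on }\Sigma .
\end{equation}
Each arc can be parametrized by arclength $\ell\in(0,L)$ in such a way that $s$ is nondecreasing. As $\ell\to0$ it tends to a point of the axis, where $\nu=-e_1$. As $\ell\to L$, either it tends to a point of the axis, or $|x|\to R$.
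\end{lem}

\begin{proof}
A minimizing sequence has locally bounded perimeter in $\Omega$, so a subsequence converges in $L^1_{\rm loc}(\Omega)$. Since $\mu$ is finite, it converges in $L^1(\mu)$. Existence follows from the lower semicontinuity of $\MP$.

Let $A$ be a minimizer. We apply \eqref{sym} to $A\cap B_r$ for all $r<R$ and integrate the radial function $g$. This gives $\MP(A^*)\le\MP(A)$, so $A^*$ is a minimizer. Since $g>0$, the sets $A$ and $A^*$ then have the same Euclidean perimeter in each $B_r$. Consequently $\Per(A\cap B_r)=\Per(A^*\cap B_r)$ for almost every $r<R$. If $A^*=\Pi_t\cap\Omega$, it follows that $A\cap B_r=\{x\cdot e>t\}\cap B_r$ for almost every $r\in(|t|,R)$, with a unit vector $e$ that cannot depend on $r$.

Now let $A$ be symmetric. Volume-fixing variations \cite[Section 17.5]{Ma}, which apply without change to smooth positive densities, give $\MP(A)\le\MP(G)+C|A\triangle G|$ when $A\triangle G$ lies in a small ball $B$ of radius $\varepsilon$. The choice $G=A\setminus B$ yields $\Per(A;B)\le C\varepsilon^{m}$. As $g$ is locally Lipschitz, \eqref{almost} follows.

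A singular point off the axis would generate a singular set of dimension $n-2$, which is impossible. At a singular point of the axis we would have $n\ge8$, and a blow-up would be a minimizing cone of revolution. Off the axis its boundary consists of circular cones of zero mean curvature, so it lies in the hyperplane orthogonal to the axis. The blow-up is then a half-space, a contradiction. Thus there are no singular points. The first variation gives $gH+\nabla g\cdot\nu=\lambda f$, which is \eqref{EL}, and $\Sigma$ is smooth by elliptic regularity.

Let $(r,\theta)$ be polar coordinates in the half-plane, with orthonormal frame $(e_r,e_\theta)$. Since $\mathbf 1_A$ is nonincreasing in $\theta$, we have $\nu\cdot e_\theta\ge0$. Orient each arc so that $\nu$ is obtained from the unit tangent $T$ by a rotation of $+\pi/2$. Then $T\cdot e_r=\nu\cdot e_\theta\ge0$, so $r$ is nondecreasing. In particular no arc is a closed loop, since $r$ would be constant on it.

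The section of $\Sigma$ by a plane containing the axis is a smooth curve, closed in $\Omega$, so it has finite length in each compact subset of $\Omega$. Hence an end of an arc that stays in a compact subset of $\Omega$ converges, and its limit lies on the axis. This always applies to the initial end, and it applies to the final end unless $r\to R$. By symmetry $\nu=\pm e_1$ on the axis. At the initial point $T=(0,1)$, and so $\nu=-e_1$.
\end{proof}

\subsection{A comparison principle along the curve}

We call an arc \emph{centered} if it generates a sphere $\partial B_r$. On any other arc $s$ is strictly increasing. Indeed, for $\rho>0$ equation \eqref{EL} is a regular second order differential equation for the curve. If a piece of a centered half-circle solves it, the whole half-circle does, and by uniqueness it coincides with the arc.

Let a dot denote $d/d\ell$. Define $k_1$, $k_2$ and $\delta$ by
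\[
\dot\nu=k_1T,\qquad k_2=\frac{\nu_\rho}\rho,\qquad\delta=k_1-k_2 .
\]
Then $H=k_1+(n-2)k_2$, and direct differentiation gives
\begin{equation}\label{geo}
\dot\zeta=k_1\dot s,\qquad\dot k_2=\delta\,\frac{\dot\rho}\rho,\qquad mk_1=H+(n-2)\delta,\qquad\delta=H-mk_2 .
\end{equation}
At an endpoint on the axis $\delta$ tends to zero, by l'H\^opital's rule. All of this holds also for $n=2$, where $k_2$ is only an auxiliary quantity.

\begin{lem}\label{key}
Let $v$ be strictly convex. Suppose that $F'=\Theta\,v''$ for a smooth function $\Theta(s)$, and that $(|x|+|\Theta|)/v\to0$ as $|x|\to R$. On an arc of a symmetric minimizer that is not centered, set
\[
U=\frac{\zeta+\lambda\Theta}{v},\qquad\Xi=\Theta'+\frac{F-v'\Theta}{v}.
\]
\begin{enumerate}[(a)]
\item If $\lambda\Xi\le0$, then $\delta\ge0$ on the arc and $U(0)\ge0$. If moreover the arc ends on the axis, then $U(L)\le0$.
\item If $\lambda\Xi\equiv0$, then $\delta\equiv0$ and $U\equiv0$ on the arc.
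\end{enumerate}
\end{lem}

\begin{proof}
Put $D=\rho^{m}v^{2-n}\delta$. We claim that
\begin{equation}\label{system}
\dot U=\frac{\dot s}{v}\left(\frac{n-2}m\,\delta+\lambda\Xi\right),\qquad
\dot D=m\,\rho^{m}v^{2-n}\,v''\,\dot s\;U .
\end{equation}
By \eqref{geo}, $v\dot U=\dot s\,(k_1+\lambda\Theta'-v'U)$. By \eqref{EL},
\[
\frac Hm=v'U+\lambda\,\frac{F-v'\Theta}v .
\]
Since $k_1=H/m+(n-2)\delta/m$, the first equation follows. Next, differentiating \eqref{EL} we find
\[
v\dot H=\dot s\left[m\,(v''\zeta+\lambda F')+v'(mk_1-H)\right]=\dot s\left[m\,v\,v''\,U+(n-2)\,v'\delta\right].
\]
Therefore
\[
\dot\delta=\dot H-m\,\delta\,\frac{\dot\rho}\rho=m\,v''\dot s\,U+\left((n-2)\frac{v'\dot s}v-m\frac{\dot\rho}\rho\right)\delta,
\]
which is the second equation.

Assume that $\lambda\Xi\le0$, and suppose that $D$ takes a negative value. Since $D(0)=0$, there is a point $\ell_0$ where $D<0$ and $\dot D<0$. By \eqref{system}, $U(\ell_0)<0$. As long as $U$ and $D$ are both negative, \eqref{system} shows that both are nonincreasing. Hence
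\[
U\le U(\ell_0)<0\quad\text{and}\quad D\le D(\ell_0)<0\qquad\text{on }(\ell_0,L).
\]
But $D\to0$ if the arc ends on the axis, and $U\to0$ if $|x|\to R$, because $|\zeta|\le|x|$. This contradiction proves that $\delta\ge0$.

The function $v'(s(\ell))$, whose derivative is $v''\dot s$, is strictly increasing. Thus $U(0)<0$ would make $D$ negative just after $\ell=0$. Likewise, if the arc ends on the axis, $U(L)>0$ would make $D$ negative just before $\ell=L$. This proves (a).

If $\lambda\Xi\equiv0$, the same argument applies to $(-U,-D)$. Hence $\delta\equiv0$ and $U(0)=0$, and $U$ is constant by \eqref{system}.
\end{proof}

Centered spheres will be ruled out by moving them. Given $r<R$, let $\MB_c$ be the ball of center $ce_1$, $c\ge0$, whose radius $\varrho=\varrho(c)$ is determined by $\mu(\MB_c)=\mu(B_r)$. The function $\varrho(c)$ is smooth as long as $\MB_c\Subset\Omega$.

\begin{lem}\label{move}
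Let $c>0$ and $\MB_c\Subset\Omega$. Set $\kappa=(\varrho^2-c^2)/2$ and
\[
Q_\kappa(s)=\frac{v(s)-(s+\kappa)\,v'(s)}{F(s)}.
\]
If $Q_\kappa$ is strictly decreasing on the range of $s$ over $\partial\MB_c$, then $\frac d{dc}\MP(\MB_c)<0$. If it is strictly increasing there, then $\frac d{dc}\MP(\MB_c)>0$.
\end{lem}

\begin{proof}
On $\partial\MB_c$ we have $cx_1=s-\kappa$, $\zeta=(s+\kappa)/\varrho$ and $H=m/\varrho$. Hence $gH+\nabla g\cdot\nu=Q_\kappa f/\varrho$. The normal velocity $\xi=(x_1-c)/\varrho+\varrho'(c)$ is a strictly increasing function of $s$. Since the measure is preserved, $\int_{\partial\MB_c}\xi f=0$, so $\xi$ vanishes at some value $s_0$. Then
\[
\frac d{dc}\MP(\MB_c)=\frac1\varrho\int_{\partial\MB_c}\left(Q_\kappa(s)-Q_\kappa(s_0)\right)\xi\,f\,d\MH^m,
\]
and the integrand has the stated sign wherever $s\ne s_0$.
\end{proof}

If $\partial B_r$ is a component of the boundary $\Sigma$ of a symmetric minimizer, it has positive distance from the rest of $\Sigma$. Replacing it by $\partial\MB_c$, with $c$ small, does not change the measure of the set. So the first alternative of Lemma \ref{move} cannot hold for all small $c>0$.

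\subsection{Optimality of half--spaces}

\begin{proof}[Proof of Theorem \ref{main}]
We first record some consequences of the convexity of $v$. This function is nondecreasing and tends to infinity as $|x|\to R$. Moreover $v(0+)>0$, since otherwise $v(s)\le Cs$ near $0$, against \eqref{gbound}. Therefore
\begin{equation}\label{decay}
v(s)\ge c\,(1+s),\qquad g(x)\le C\,(1+|x|^2)^{-m}.
\end{equation}
It follows that $\int_0^\infty r^nf\,dr=m\int_0^\infty r^{n-2}g\,dr<\infty$, that is, $E|X|<\infty$. The equality in \eqref{iso} is obtained by integrating $\partial_1g=-x_1f$ over $\Pi_t$.

\smallskip
\emph{The smooth case.} Suppose that $f$ is smooth and positive in $\Omega$ and that $v$ is strictly convex. Let $A$ be a symmetric minimizer. Since $F=v'$, we have $Q_\kappa'=-vv''/(v')^2$. Thus $Q_\kappa$ is strictly decreasing for every $\kappa$, and by Lemma \ref{move} no arc is centered.

Lemma \ref{key} applies with $\Theta=1$ and $\Xi=0$. On every arc it gives $\delta=0$ and $\zeta=-\lambda$. Then $H=0$ by \eqref{EL}, and $k_1=0$ by \eqref{geo}. The arc is therefore straight, with $\nu=-e_1$, and it lies on $\{x_1=\lambda\}$. We conclude that $A=\Pi_\lambda\cap\Omega$. By Lemma \ref{shape}, this proves (ii), and it proves (i) in the present case.

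\smallskip
\emph{The general case.} Let $v$ be convex. Let $q$ be its right derivative, extended by $+\infty$ for $s\ge R^2/2$. Fix a smooth probability density $\eta$ supported in $(0,1)$. For $j\ge1$ and $s\ge0$ define
\[
q_j(s)=\int_0^1\min\{q(s+u/j),j\}\,\eta(u)\,du+\frac{1+s}j,\qquad v_j(s)=v(0)+\int_0^sq_j(u)\,du .
\]
The functions $v_j$ are smooth and strictly convex. The functions $g_j=v_j^{-m}$ and $f_j=m\,q_jv_j^{-n}$ are smooth and positive on $\R^n$, and are related by \eqref{stein}. Since $q_j\ge\min\{q,1\}$, the bounds \eqref{decay} hold uniformly in $j$.

In $\Omega$ we have $f_j\to f$ almost everywhere and $g_j\to g$ locally uniformly. Outside $\Omega$ we have $g_j\to0$, because $g_j$ decreases with $|x|$. An integration by parts shows that $\int f_j\,dx$ equals $2\pi g_j(0)$ if $n=2$, and $(n-2)\int g_j|x|^{-2}dx$ if $n\ge3$. The same formulas hold for $f$ and $g$. Hence $\int f_j\,dx\to1$. Since also $\int(f-f_j)_+\,dx\to0$, we get $f_j\to f$ in $L^1(\R^n)$.

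Let $\mu(A)=\mu(\Pi_t)$ and $\MP(A)<\infty$, and suppose first that $A\subset B_r$ for some $r<R$. Define $t_j$ by $\int_Af_j=\int_{\Pi_{t_j}}f_j$. Then $t_j\to t$, since $\mu(\Pi_t)$ is strictly decreasing for $|t|<R$. The smooth case does not depend on the normalization of the density, so it gives
\[
\int_{\partial^*A}g_j\,d\MH^m\ge\int_{\{x_1=t_j\}}g_j\,d\MH^m .
\]
We obtain \eqref{iso} by bounded convergence on the left and Fatou's lemma on the right. For a general set $A$ we use
\[
\MP(A\cap B_r)\le\MP(A)+g(r)\,\MH^m(\partial B_r).
\]
As $r\to R$ the last term tends to zero, by \eqref{decay} if $R=\infty$, and $\mu(A\cap B_r)\to\mu(A)$. The right-hand side of \eqref{iso} is continuous in $t$, and (i) follows.

\smallskip
\emph{The concave case.} Under the assumptions of (iii), $Q_\kappa$ is strictly increasing for every $\kappa$. By Lemma \ref{move}, $\MP(\MB_c)$ is strictly increasing on $[0,\infty)$. As $c\to\infty$, the constraint $\mu(\MB_c)=\mu(\Pi_t)$ forces $c-\varrho(c)\to t$. For a smooth set $A$, \eqref{stein} and Fubini's theorem give
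\begin{equation}\label{layer}
\MP(A)=\int_0^\infty u\,f(u)\,\MH^m(\partial A\cap B_u)\,du .
\end{equation}
If $E|X|=\infty$, this shows that $\MP(\Pi_t)=\infty$, and we are done. Otherwise we note that $\MH^m(\partial\MB_c\cap B_u)\le\MH^m(\partial B_u)$, because $\MB_c\cap B_u$ is convex. Dominated convergence in \eqref{layer} gives $\MP(\MB_c)\to\MP(\Pi_t)$. Hence $\MP(\MB_0)<\MP(\Pi_t)$.
\end{proof}

\subsection{Isoperimetry with weight for Cauchy--type and other densities}

The assumption of Theorem \ref{main} can often be checked on the density itself.

\begin{thm}[Isoperimetry for convex profiles]\label{convex}
Let $n\ge2$, and let $f(x)=V(|x|^2)^{-n}$ be a probability density on $\R^n$, where $V:(0,\infty)\to(0,\infty]$ is convex. Then \eqref{iso} holds.
\end{thm}

\begin{proof}
For $z>0$, let $W(z,u)$ equal $V(u)$ if $u>z$ and $+\infty$ otherwise. This function is convex in $(z,u)$, and $2g(x)=\int_\R W(|x|^2,u)^{-n}du$. By the theorem of Borell \cite{Bo} and Brascamp--Lieb \cite{BrL}, if $W$ is positive and convex and $n>1$, then $\left(\int_\R W(z,u)^{-n}du\right)^{-1/(n-1)}$ is convex in $z$. Thus $v$ is convex, and Theorem \ref{main} applies.
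\end{proof}

\begin{rem}
Theorem \ref{convex} covers every density whose logarithm is a concave function of $|x|^2$. Up to normalization, examples are $e^{-|x|^p}$ with $p\ge2$, the ring-shaped density $e^{-(|x|^2-1)^2}$, and $(1-|x|^2)_+^\gamma$ with $\gamma\ge0$. It also covers the densities
\[
C\,|x|^{-2\beta}e^{-b/|x|^2},\qquad\beta\ge n,\quad b>0,
\]
for which $|X|^2$ has an inverse Gamma law. Indeed, $V(z)=z^ae^{c/z}$ satisfies $z^4V''/V=(a-1)z^2+((a-1)z-c)^2$, which is nonnegative for $a\ge1$.
\end{rem}

\begin{thm}[Isoperimetry for Cauchy--type densities]\label{iso-cauchy}
Let $\mu$ have the density \eqref{cau}, with $n\ge2$, and let $t\in\R$. If $\beta\ge n$, every set $A$ of locally finite perimeter with $\mu(A)=\mu(\Pi_t)$ satisfies
\begin{equation}\label{iso-c}
\int_{\partial^*A}(1+|x|^2)f_\beta\,d\MH^{n-1}\ge\frac{(\beta-1)\,\Gamma(\beta-\frac{n+1}2)}{\sqrt\pi\;\Gamma(\beta-\frac n2)}\,(1+t^2)^{\frac{n+1}2-\beta}.
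\end{equation}
Half-spaces give equality, and if $\beta>n$ no other set does. If $n/2<\beta<n$, no half-space minimizes the left-hand side among the sets of its own probability.
\end{thm}

\begin{proof}
Here $g=(1+|x|^2)f_\beta/(2\beta-2)$, so $v$ is a multiple of $(1+2s)^{(\beta-1)/(n-1)}$. This function is strictly convex for $\beta>n$, affine for $\beta=n$ and strictly concave for $\beta<n$. We apply Theorem \ref{main}. The value for $\Pi_t$ follows from
\begin{equation}\label{beta}
\int_{\R^m}(A_0+|y|^2)^{-b}\,dy=\pi^{m/2}\,\frac{\Gamma(b-\frac m2)}{\Gamma(b)}\,A_0^{\frac m2-b},\qquad A_0>0,\quad b>\frac m2,
\end{equation}
with $A_0=1+t^2$ and $b=\beta-1$.
\end{proof}

\begin{rem}\label{rem:known}
Inequality \eqref{iso-c} connects three known theorems. For $\beta=n$ it is the isoperimetric inequality on $S^n$, and all balls are extremal. After rescaling, the limit $\beta\to\infty$ gives the Gaussian inequality. Finally, let $p=2(\beta-n)$. The inversion $y=x/|x|^2$ turns the densities of volume and perimeter into multiples of $|y|^p(1+|y|^2)^{-\beta}$ and $|y|^p(1+|y|^2)^{1-\beta}$. It turns $\Pi_t$, $t>0$, into a ball whose boundary passes through the origin. On sets shrinking to $y=0$ we recover the optimality of these balls for the density $|y|^p$, proved in \cite{BBCLT}.
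\end{rem}

\section{Wirtinger--type inequalities in several dimensions}\label{sec:wir}

In this section $\phi$ is a bounded smooth function on $\R^n$, and $M$ is a median of $\phi(X)$. We recall the standard passage from sets to functions. Suppose that a weight $K$ satisfies
\begin{equation}\label{cheeger}
\int_{\Omega\cap\partial^*A}K f\,d\MH^m\ge\min\{\mu(A),1-\mu(A)\}
\end{equation}
for all sets of locally finite perimeter. For $p\ge1$ the coarea formula gives
\[
\begin{aligned}
p\int|\phi-M|^{p-1}|\nabla\phi|\,K\,d\mu
&\ge p\int_\R|u-M|^{p-1}\min\{\mu(\phi>u),\mu(\phi\le u)\}\,du\\
&=\int|\phi-M|^p\,d\mu .
\end{aligned}
\]
As in \cite[Section 4]{FPTT}, H\"older's inequality then yields
\begin{equation}\label{wir}
E|\phi(X)-M|^p\le p^p\,E\left\{K(X)^p|\nabla\phi(X)|^p\right\}.
\end{equation}
By the triangle inequality, $M$ may be replaced by $E\phi(X)$ at the price of a factor $2^p$.

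\begin{thm}[Wirtinger with weight]\label{W}
Let $f$ satisfy the assumption of Theorem \ref{main}(i) and be positive for $0<|x|<R$. Then \eqref{wir} holds for all $p\ge1$ with $K=w/E|X_1|$, where $w$ is given by \eqref{stein}. For $p=1$ the constant is optimal.
\end{thm}

\begin{proof}
Define $J$ on $(0,1)$ by $J(\mu(\Pi_t))=E\{X_1\mathbf 1_{\{X_1>t\}}\}$. Then $J'(\mu(\Pi_t))=t$, so $J$ is concave. It is nonnegative, and $J(1/2)=E|X_1|/2$. Hence $J(u)\ge E|X_1|\min\{u,1-u\}$, and \eqref{iso} implies \eqref{cheeger}. For $p=1$, equality in \eqref{wir} is approached by monotone functions of $x_1$ that converge to $\mathbf 1_{\Pi_0}$.
\end{proof}

\subsection{Bisection of Cauchy--type densities}

For the densities \eqref{cau}, the weight in Theorem \ref{W} grows quadratically, while a weight of linear growth is known to be sufficient \cite{BL,FPTT}. To reach it, we consider the perimeters
\[
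\MP_\alpha(A)=\int_{\partial^*A}(1+|x|^2)^{\alpha/2}f_\beta\,d\MH^{n-1},\qquad0<\alpha\le2 .
\]
By \eqref{beta}, for $\beta\ge n$,
\begin{equation}\label{h}
h_{\alpha}:=2\,\MP_\alpha(\Pi_0)=\frac{2\,\Gamma(\beta)\,\Gamma\!\left(\beta-\frac{n+\alpha-1}2\right)}{\sqrt\pi\;\Gamma\!\left(\beta-\frac\alpha2\right)\Gamma\!\left(\beta-\frac n2\right)} .
\end{equation}

\begin{thm}[Bisection for Cauchy--type densities]\label{bisect}
Let $\mu$ have the density \eqref{cau}, with $\beta\ge n\ge2$, and let $0<\alpha\le2$. Every Borel set $A$ with $\mu(A)=1/2$ satisfies $\MP_\alpha(A)\ge\MP_\alpha(\Pi_0)$. Unless $(\alpha,\beta)=(2,n)$, equality holds only for half-spaces.
\end{thm}

\begin{proof}
The case $\alpha=2$ is contained in Theorem \ref{iso-cauchy}. For $\alpha<2$ set
\[
\tau=\frac\alpha2\in(0,1),\qquad a=\frac{\beta-\tau}m>1,\qquad\sigma=\frac{1+|x|^2}2=s+\frac12 .
\]
Constant factors in the two densities do not affect the minimizers. We may therefore use Lemmas \ref{shape}--\ref{move} with $v=\sigma^a$ and $F=\sigma^{a-\tau}$. The assumptions of Lemma \ref{key} hold, with
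\begin{equation}\label{theta}
\Theta=\frac{a-\tau}{a(a-1)}\,\sigma^{1-\tau}>0,\qquad\Xi=-\frac{\tau(1-\tau)}{a(a-1)}\,\sigma^{-\tau}<0 .
\end{equation}
Let $A$ be a symmetric minimizer with $\mu(A)=1/2$. By Lemma \ref{shape}, it is enough to prove that $A=\Pi_0$. The set $\{x:-x\notin A\}$ is again a symmetric minimizer of probability $1/2$, with multiplier $-\lambda$, and it equals $\Pi_0$ only if $A$ does. We may thus assume that $\lambda\ge0$.

\smallskip
\emph{Centered arcs.} In Lemma \ref{move} we now have
\[
Q_\kappa=(1-a)\,\sigma^\tau+a\left(\tfrac12-\kappa\right)\sigma^{\tau-1}.
\]
The derivative of this function is strictly negative if $\kappa\le1/2$. If $r\le1$, by continuity it is negative on $\partial\MB_c$ for all small $c$. Hence any sphere $\partial B_r$ contained in $\Sigma$ has $r>1$. On such a sphere $\nu=\pm x/r$, and \eqref{EL} reads
\[
\pm\,\frac{\sigma^{a-1}}r\,(\sigma-ar^2)=\lambda F .
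\]
Since $\sigma<r^2$, this requires $\lambda>0$ and $\nu=-x/r$. In particular $\zeta<0$ on the sphere.

\smallskip
\emph{The case $\lambda=0$.} No arc is centered. By Lemma \ref{key}(b), $\delta=\zeta=0$ on every arc. Then $H=0$ and $k_1=0$, so $\Sigma=\{x_1=0\}$ and $A=\Pi_0$.

\smallskip
In the rest of the proof we assume that $\lambda>0$, and we reach a contradiction by showing that $\mu(A)<1/2$.

\smallskip
\emph{There is only one arc.} Consider an arc that is not centered. By Lemma \ref{key}(a) we have $\delta\ge0$, so $k_1\ge H/m$. From \eqref{geo} and \eqref{EL} we get
\[
\frac d{d\ell}\,\frac\zeta v=\frac{\dot s}{v^2}\,(v\,k_1-v'\zeta)\ge\frac{\lambda F}{v^2}\,\dot s .
\]
Thus $\zeta/v$ is strictly increasing. If the arc is unbounded, $\zeta/v\to0$. If it ends on the axis, $U(L)\le0$ gives $\zeta\le-\lambda\Theta<0$ at the final point. In both cases $\zeta<0$ on the arc and at its endpoints on the axis.

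We have shown that $x\cdot\nu<0$ on all of $\Sigma$. A point that moves away from the origin along the positive $x_1$-axis therefore enters $A$ each time it meets $\Sigma$, so it meets $\Sigma$ at most once. Every arc starts at a point $te_1$ where $\nu=-e_1$, so that $t=-\zeta>0$. Hence there is exactly one arc.

\smallskip
\emph{A comparison set.} For $t>0$, let $C_t$ be the complement of the open ball with diameter $[-e_1/t,te_1]$. We claim that $\mu(C_t)\le1/2$. Under stereographic projection the two ends of this diameter are antipodal, so $C_t$ is a hemisphere of $S^n$ that does not contain the origin. The reflection of $S^n$ across $\partial C_t$ does not increase the distance of any point of $C_t$ from the origin. The density of $\mu$ with respect to the spherical volume is a multiple of $(1+|x|^2)^{n-\beta}$, which is a nonincreasing function of that distance because $\beta\ge n$. This proves the claim.

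If the only arc is centered, then $A=\{|x|>r\}$ with $r>1$. Hence $\mu(A)<\mu(C_1)\le1/2$.

\smallskip
\emph{Convexity.} Suppose finally that the arc is not centered, and let $te_1$ be its initial point. We give the half-plane $\{\rho>0\}$ the hyperbolic metric $(dx_1^2+d\rho^2)/\rho^2$. In this metric the geodesic curvature of the arc is $\rho k_1-\nu_\rho=\rho\,\delta\ge0$. The closed region of the half-plane that generates $A$ is bounded by this single arc, so it is connected and locally convex. A closed, connected and locally convex subset of the hyperbolic plane is convex. The region therefore lies on the inner side of each geodesic tangent to the arc.

The geodesic tangent at a point $x$ is a circle centered on the axis, or a vertical line, and its Euclidean curvature is $k_2$. Thus all points $y$ of the region satisfy
\[
(y-x)\cdot\nu+\tfrac12\,k_2\,|y-x|^2\le0 .
\]
Let $k_0$ be the common value of $k_1$ and $k_2$ at $te_1$. Letting $x\to te_1$, we obtain
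\[
A\subset Z(k_0),\qquad\text{where}\quad Z(k)=\left\{y\in\R^n:\ t-y_1+\tfrac12\,k\,|y-te_1|^2\le0\right\}.
\]
At $te_1$ we have $H=mk_0$, so \eqref{EL} reads $\sigma k_0=a\zeta+\lambda\sigma^{1-\tau}$. Moreover $\zeta\ge-\lambda\Theta$ there, since $U(0)\ge0$. By \eqref{theta},
\[
\sigma k_0-\zeta=(a-1)\,\zeta+\lambda\sigma^{1-\tau}\ge\frac\tau a\,\lambda\,\sigma^{1-\tau}>0 .
\]
Hence $k_0>k_*$, where $k_*=\zeta/\sigma=-2t/(1+t^2)$. The sets $Z(k)$ shrink strictly as $k$ increases, and $Z(k_*)=C_t$. Therefore $\mu(A)\le\mu(Z(k_0))<\mu(C_t)\le1/2$, which is the desired contradiction.
\end{proof}

\subsection{Sharp Wirtinger inequalities for Cauchy--type densities}

\begin{thm}[Wirtinger for Cauchy--type densities]\label{W-cauchy}
Let $X$ have the density \eqref{cau}, with $\beta\ge n\ge2$. Let $1\le\alpha\le2$, and let $h_\alpha$ be given by \eqref{h}. For every bounded smooth function $\phi$, every median $M$ of $\phi(X)$ and every $p\ge1$,
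\begin{equation}\label{wir-c}
E|\phi(X)-M|^p\le\left(\frac p{h_\alpha}\right)^pE\left\{(1+|X|^2)^{\alpha p/2}\,|\nabla\phi(X)|^p\right\}.
\end{equation}
For $p=1$ the constant $1/h_\alpha$ is optimal. The case $p=\alpha=1$ is \eqref{sharp0}.
\end{thm}

\begin{proof}
Optimality follows as in Theorem \ref{W}, by approximating $\mathbf 1_{\Pi_0}$. In view of \eqref{cheeger} and \eqref{wir}, it remains to prove that
\[
\ME(A):=\MP_\alpha(A)-h_\alpha\,\mu(A)\ge0\qquad\text{whenever }\mu(A)\le1/2 .
\]
Suppose that the infimum of $\ME$ over these sets is negative. By the compactness argument in Lemma \ref{shape}, the sets that attain it form a nonempty compact subset of $L^1(\mu)$. Let $A$ be one of largest probability. By Theorem \ref{bisect}, $\mu(A)<1/2$.

If $O$ is a rotation close to the identity, then $\mu(A\cup OA)\le1/2$. The submodularity of the perimeter gives
\[
\ME(A\cup OA)+\ME(A\cap OA)\le\ME(A)+\ME(OA)=2\,\ME(A).
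\]
Hence $A\cup OA$ attains the infimum too, and $OA=A$ by the choice of $A$. Such rotations generate $SO(n)$, so $A$ is radial. It is therefore a union of shells, whose boundary radii $r_i$ do not accumulate in $(0,\infty)$.

Define $N$ on $(0,1)$ by $N(\mu(B_r))=\MP_\alpha(B_r)$. With $\tau=\alpha/2$ and $a=(\beta-\tau)/m\ge1$, we compute
\[
N'(\mu(B_r))=m\,(1+r^2)^{\tau-1}\left(\frac1r-(2a-1)\,r\right).
\]
Since $1/2\le\tau\le1$, the function $(1+r^2)^{\tau-1}/r$ decreases and $r(1+r^2)^{\tau-1}$ increases. Thus $N$ is concave. It is nonnegative, and $2N(1/2)\ge h_\alpha$ by Theorem \ref{bisect}. Hence $N(u)\ge h_\alpha\min\{u,1-u\}$. Setting $u_i=\mu(B_{r_i})$, we get
\[
\MP_\alpha(A)=\sum_iN(u_i)\ge h_\alpha\sum_i\min\{u_i,1-u_i\}.
\]
In the variable $u=\mu(B_{|x|})$, the set $A$ and its complement are unions of intervals of $(0,1)$, and one of the two does not have $1/2$ as an interior point. Each interval of that set has length at most $\min\{u_i,1-u_i\}$, where $u_i$ is its endpoint nearest to $1/2$. The last sum is therefore at least $\min\{\mu(A),1-\mu(A)\}=\mu(A)$. We conclude that $\ME(A)\ge0$, a contradiction.
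\end{proof}

\begin{rem}
The restriction $\alpha\ge1$ is necessary. For $A=\{|x|>r\}$ the ratio $\MP_\alpha(A)/\mu(A)$ is of order $r^{\alpha-1}$ as $r\to\infty$. Thus for $\alpha<1$ and $p=1$ inequality \eqref{wir-c} fails with any constant.
\end{rem}

\section{Conclusions}\label{sec:con}

The Fokker--Planck equation with linear drift attaches to each radial density a perimeter for which all half-spaces are critical. We have shown that they are global minimizers when $g^{-1/(n-1)}$ is convex in $|x|^2$, and in particular for the densities $V(|x|^2)^{-n}$ with $V$ convex. In this class the isoperimetric profile in $\R^n$ is given explicitly by the one-dimensional marginal, as it is in the Gaussian case. For the Cauchy-type densities the property holds exactly when $\beta\ge n$, and in that range the same differential system gives the best constant in the $L^1$ Wirtinger inequality about the median for the weights $(1+|x|^2)^{\alpha/2}$, $1\le\alpha\le2$.

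Some questions are not settled here. We have not determined the minimizers for $\beta<n$, nor those of $\MP_\alpha$, $\alpha<2$, at probabilities other than $1/2$. We do not claim that the condition $\beta\ge n$ is necessary in Theorems \ref{bisect} and \ref{W-cauchy} when $\alpha<2$, or that the constants in Theorems \ref{W} and \ref{W-cauchy} are optimal when $p>1$.

\end{document}
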